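# Nonlinear Flow Dynamics: Exact Representation of SDEs Beyond Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free methods for latent Stochastic Differential Equations (SDEs) build a diffusion from a flow map, a time-dependent invertible transformation of Gaussian noise. Bartosh and Naesseth (2026) proved that this construction represents, uniquely, each linear SDE with additive noise and a non-degenerate Gaussian start. We extend their theorem to nonlinear drifts, state-dependent noise and non-Gaussian initial laws, with no assumption on the score at positive times. For smooth coefficients with bounded derivatives, a unique flow map exists outside a closed null set. It is defined everywhere when the noise acts in state-independent directions with uniformly comparable strength. It is a diffeomorphism of the whole space for additive noise of any rank and for elliptic SDEs, where even singular initial laws are allowed. The null set cannot be removed in general: in every dimension $d\ge2$, we construct an SDE with bounded coefficients and a Gaussian start whose probability flow reaches infinity in finite time. As a consequence of the representation, a triangular map and a skew-symmetric gauge reproduce the exact posterior of a nonlinear latent SDE.

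## 1 Introduction

A latent SDE explains a time series through a hidden diffusion. Simulation-free variational inference describes the posterior over its paths by a map $\Psi(t,\varepsilon)$ of Gaussian noise, which gives a sample at any time and determines a drift in closed form (Bartosh et al., 2025). How accurate this approach can be depends on which diffusions arise from such maps.

Bartosh and Naesseth (2026) answer this question for linear SDEs with additive noise. They also split the affine map into a Cholesky factor, which fixes the marginals, and a rotation, the *gauge* (Smith et al., 2026). Non-Gaussian marginals are left open. The difficulty is that the flow map must integrate the probability flow, whose velocity contains the score $\nabla\log p$ of the unknown density. General well-posedness results for this flow assume bounds on the score (Boffi and Vanden-Eijnden, 2023; Cont, 2026). Such bounds have been verified for particular classes, such as gradient drifts with non-degenerate additive noise.

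We prove the nonlinear representation theorem from assumptions on the coefficients and the initial law alone. Existence almost everywhere follows from known transport theory. Our main contribution concerns the remaining points. We show that no trajectory escapes for a class of degenerate state-dependent noises, using a one-sided bound on the divergence of the velocity. We then show that both conditions defining this class are needed, by steering a single trajectory to infinity with a thin moving vortex. We also treat singular initial laws, extend the factorization into marginals and gauge, and obtain exact posteriors outside the conjugate setting. Earlier results are compared in Section 5.

## 2 Background

### 2.1 Diffusions and Their Probability Flow

On $[0,T]\times\mathbb R^d$, consider

$$dZ_t=b(t,Z_t)\,dt+g(t,Z_t)\,dW_t,\qquad Z_0\sim p_0,\qquad \Sigma=gg^\top. \tag{1}$$

For smooth positive marginals $p(t,\cdot)$, the Fokker–Planck–Kolmogorov (FPK) equation can be written as

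$$\partial_tp=-\nabla\cdot(vp),\qquad v=b-\tfrac12\nabla\cdot\Sigma-\tfrac12\Sigma\nabla\log p, \tag{2}$$

where $(\nabla\cdot M)_i=\sum_j\partial_jM_{ji}$. The equation $\dot z=v(t,z)$ is the *probability flow* (Song et al., 2021).

We write $\gamma$ for the standard Gaussian law and its density, $\langle z\rangle=(1+|z|^2)^{1/2}$, and $c,C$ for positive constants that may change from line to line.

### 2.2 Diffusions from Maps of Noise

Let $\Psi(t,\cdot)$ be invertible, and let $q(t,\cdot)$ be the density of $\Psi(t,\varepsilon)$ for $\varepsilon\sim\gamma$. The *flow diffusion* of $\Psi$ has initial density $q(0,\cdot)$, diffusion coefficient $g$ and drift

$$f(t,z)=\partial_t\Psi\big(t,\Psi^{-1}(t,z)\big)+\tfrac12\Sigma\nabla\log q+\tfrac12\nabla\cdot\Sigma. \tag{3}$$

Theorem 1 of Bartosh and Naesseth (2026) concerns an affine $b$ and a state-independent $g$, both continuous in time, with $p_0=\mathcal N(m_0,S_0S_0^\top)$ and $S_0$ invertible. It gives a unique map $m(t)+S(t)\varepsilon$, starting from $m_0+S_0\varepsilon$, whose flow diffusion is (1).

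## 3 Nonlinear Flow Dynamics

**Flow Maps.** Let $D\subset\mathbb R^d$ be open with $\gamma(D)=1$. A *flow map* is a $C^1$ map $\Psi:[0,T]\times D\to\mathbb R^d$ with two properties:

- each $\Psi(t,\cdot)$ is a diffeomorphism onto an open set $D_t$;
- $\Psi(t,\varepsilon)$ has a density $q(t,\cdot)>0$ on $\mathbb R^d$, with $q$ and $\nabla q$ jointly continuous.

It *represents* (1) if $q(0,\cdot)=p_0$ and $f(t,\cdot)=b(t,\cdot)$ on $D_t$ for all $t$. It is *global* if $D=D_t=\mathbb R^d$ for all $t$.

**Coefficients.** A function of $(t,z)$ is *regular* if it and all its $z$-derivatives are jointly continuous, and each $z$-derivative of positive order is bounded. Affine functions and feed-forward networks with softplus or SiLU activations are regular. A density $p_0=e^{-u_0}$ is *regular* if $\nabla u_0$ is regular and $u_0\ge c|z|^2-C$. Examples are non-degenerate Gaussians and their finite mixtures with a common covariance.

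We distinguish three cases.

- The noise is *additive* if $g=g(t)$, of any rank.
- The noise is *balanced* if $g(t,z)=G(t)\sigma(t,z)$, where $G$ is continuous and of any rank, $\sigma$ is square and regular, and both $\sigma$ and $\sigma^{-1}$ are bounded. This includes additive noise, and second-order systems with bounded, uniformly non-degenerate noise on the velocities only.
- The SDE is *elliptic* if $cI\preceq\Sigma\preceq CI$, the derivatives $\partial_tb$ and $\partial_tg$ are regular, and $\partial_tg$ is bounded.

**Representation of Nonlinear SDEs.** Our main result allows any regular drift.

**Theorem 1 (Representation of Nonlinear SDEs).** *Let $b$, $g$ and $p_0$ be regular, and let $\Psi_0$ be a smooth diffeomorphism of $\mathbb R^d$ carrying $\gamma$ to $p_0$.*

*(i) There is a flow map $\Psi$ starting from $\Psi_0$ that represents (1), and every other such flow map is a restriction of it. Moreover, $\Psi(t,\varepsilon)$ has the law of $Z_t$.*

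*(ii) If the noise is balanced, then $D=\mathbb R^d$.*

*(iii) If the noise is additive, or the SDE is elliptic, or $d=1$, then $\Psi$ is global (proof in Appendices A.1–A.3).*

A map $\Psi_0$ always exists (Appendix A.6). For a linear SDE with a Gaussian start, $v$ is affine, so $\Psi$ is affine whenever $\Psi_0$ is. Theorem 1 therefore contains the theorem of Bartosh and Naesseth, with uniqueness now holding among nonlinear maps.

**Escape to Infinity.** One might expect the null set in (i) to be empty, since the stochastic flow of (1) always consists of diffeomorphisms of $\mathbb R^d$. This is false.

**Theorem 2 (Finite-Time Escape).** *Let $d\ge2$ and $T=1$. In each of the following classes there is an SDE with regular coefficients and a non-degenerate Gaussian initial law for which $D\ne\mathbb R^d$:*

*(a) $g(z)=\operatorname{diag}\big(\sqrt{1+z_i^2}\big)$;*

*(b) $b$ and $g$ bounded (proof in Appendix A.4).*

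Thus neither the boundedness of $\sigma$ nor its uniform invertibility can be dropped from (ii). Also, $d=1$ is the only dimension in which every regular SDE has a global flow map. Up to a constant factor, the noise in (a) is the one used in an experiment of Bartosh and Naesseth (2026).

**Singular Initial Laws.** For elliptic SDEs, the initial law needs no density. It may be a degenerate Gaussian, a point mass or an empirical measure.

**Theorem 3 (Arbitrary Initial Laws).** *Let $b$ and $g$ be regular, the SDE elliptic, and $\mathbb E|Z_0|^2<\infty$. There is a global flow map on $(0,T]$ such that $f=b$ and $\Psi(t,\varepsilon)$ has the law of $Z_t$. It is unique up to a time-independent, $\gamma$-preserving diffeomorphism of $\varepsilon$. As $t\downarrow0$, it converges almost surely to a limit $\Psi(0,\varepsilon)$ with the law of $Z_0$, and*

$$\mathbb E|\Psi(t,\varepsilon)-\Psi(0,\varepsilon)|^2\le Ct\log(2T/t)$$

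*(proof in Appendix A.5).*

**Marginals and Gauge.** A map is *triangular* if its $k$th component depends only on the first $k$ coordinates and increases strictly in the $k$th. Triangular maps take the place of Cholesky factors, and $\gamma$-preserving maps take the place of rotations.

**Proposition 4 (Triangular Factorization).** *The flow map of Theorem 1 factorizes uniquely as $\Psi(t,\varepsilon)=L(t,O(t,\varepsilon))$, where $L(t,\cdot)$ is a triangular diffeomorphism of $\mathbb R^d$ and $O(t,\cdot)$ preserves $\gamma$. There is a skew-symmetric field $\Omega(t,\eta)$, continuous and smooth in $\eta$, such that $O$ is a flow of $\omega=\nabla\cdot\Omega+\Omega\eta$. For every $\eta\in\mathbb R^d$ and $z=L(t,\eta)$,*

$$b(t,z)=\partial_tL(t,\eta)+\nabla L(t,\eta)\,\omega(t,\eta)+\tfrac12\big(\Sigma\nabla\log p+\nabla\cdot\Sigma\big)(t,z) \tag{4}$$

*(proof in Appendix A.6).*

Since $p(t,L)=\gamma/\det\nabla L$, sampling and evaluating (4) require only $L$, $\Omega$, $\Sigma$ and their derivatives. These are defined everywhere, even in the examples of Theorem 2. There the escape occurs entirely in the gauge.

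## 4 Exact Posterior Processes

**Beyond the Conjugate Setting.** Take (1) as the prior process, with observations at times $0<t_1<\dots<t_N<T$ and likelihoods $\ell_i(z)>0$. We assume that $\ell_i$ and each of its derivatives are bounded, and that $|\nabla\log\ell_i|\le C\langle z\rangle$. This holds for $\mathcal N(x_i\mid\mu(z),R)$ with $R\succ0$ and any regular decoder $\mu$.

**Corollary 5 (Nonlinear Posteriors).** *Let $b$, $g$ and $p_0$ be regular. The true posterior process is represented by a map $\Psi$ that is continuous in time and is a flow map between observation times. On each such interval, it factorizes as in Proposition 4. If the noise is additive or the prior is elliptic, then $\Psi$ is global (proof in Appendix B).*

When kinks at observation times are allowed, the family parameterized by $(L,\Omega)$ therefore contains the true posterior, and its evidence lower bound attains the marginal log-likelihood.

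## 5 Related Work

**Well-Posedness of Probability Flows.** Boffi and Vanden-Eijnden (2023) allow degenerate state-dependent noise and assume a globally Lipschitz score. Theorem 2(b) shows that this assumption does not follow from bounded regular coefficients and a Gaussian start. Cont (2026) treats rougher drifts than we do, for scalar non-degenerate additive noise and under hypotheses on the score. His counterexample comes from a singularity of the score outside the initial support, whereas ours have smooth positive densities at all times. Iske and Schönlieb (2026) study bi-Lipschitz probability flows of score-based models, and Chaintron et al. (2025) prove log-Hessian bounds for gradient drifts.

**Marginal-Preserving Fields.** Skew-symmetric representations of the drift appear in Ma et al. (2015), Duffield (2026), and Appendix B.1 of Bartosh and Naesseth (2026). Hua et al. (2025) combine them with autoregressive marginals. Proposition 4 follows these ideas and uses the rearrangement of Rosenblatt (1952) and Knothe (1957). A decomposition of the drift does not by itself give a flow map, as Theorem 2 shows. Smith et al. (2026) and Bartosh and Naesseth (2026) prove that the variational gap has infimum zero for linear-Gaussian models.

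**Techniques.** Almost-sure existence of trajectories of an integrable current is known (Teufel and Tumulka, 2005; Ambrosio et al., 2008). We adapt the control representation of $-\log p$ (Sheu, 1991; Fleming and Soner, 2006) and the maximum-principle argument of Hamilton (1993). Exceptional blow-up is also known for stochastic flows with non-Lipschitz coefficients (Li and Scheutzow, 2011). In Theorem 2, the stochastic flow has no such blow-up.

## 6 Conclusion

Every SDE with regular coefficients and a regular initial density has a unique maximal flow map with a given start, and this map splits into triangular marginals and a gauge. Balanced noise guarantees that the map is defined everywhere, while unbounded or degenerate multiplicative noise can send a trajectory to infinity. Whether the map is onto for every balanced noise remains open. We have not treated superlinear drifts or the cost of approximating $L$ and $\Omega$ by networks.

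## A Proofs for Section 3

We prove the three parts of Theorem 1 in order, followed by Theorems 2 and 3 and Proposition 4. We write $\mathcal S$ for the Schwartz space and $A:B=\operatorname{tr}(A^\top B)$.

### A.1 Proof of Theorem 1(i)

We first show that the density is smooth and positive without any ellipticity.

**Lemma 6.** *Let $b,g$ be regular and $0<\rho_0\in\mathcal S$. The evolution $\rho(t,\cdot)$ of $\rho_0$ under (1) is positive, belongs to $C^1([0,T];\mathcal S)$, and solves the FPK equation. Each $\sup|\partial^\alpha\rho|$ has a bound that depends on $b,g$ only through the bounds on their $z$-derivatives of positive order.*

*Proof.* The solution map $X_t$ of (1) is almost surely a smooth diffeomorphism of $\mathbb R^d$ (Kunita, 1990, Theorem 4.6.5). Its derivatives of positive order, and $(\nabla X_t)^{-1}$, solve linear SDEs with bounded coefficients and with sources polynomial in lower derivatives. By the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities, all their moments are bounded uniformly in $(t,y)$, with the stated dependence. Also $\mathbb E\langle X_t(y)\rangle^k\le C_k\langle y\rangle^k$.

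The image of $\rho_0$ under $X_t$ has a positive density $\varrho_t$, given by $\varrho_t(X_t(y))=\rho_0(y)/\det\nabla X_t(y)$. By the chain rule, $(\partial^\alpha\varrho_t)(X_t(y))\det\nabla X_t(y)$ is a finite sum of derivatives of $\rho_0$ times polynomials in the derivatives of $X_t$ and in $(\nabla X_t)^{-1}$. Changing variables gives

$$\sup_t\,\mathbb E\int\langle z\rangle^k|\partial^\alpha\varrho_t(z)|\,dz<\infty,$$

with the stated dependence when $k=0$. By Sobolev embedding, $\rho(t,\cdot)=\mathbb E\varrho_t>0$ is bounded in $\mathcal S$.

The weak FPK equation expresses $\rho(t)-\rho(s)$ as the time integral of a function bounded in $\mathcal S$. So $\rho$ is continuous in $\mathcal S$. The integrand is then continuous too, and $\rho$ is $C^1$. ∎

We use two published results.

- *Transport* (Ambrosio et al., 2008, Proposition 8.1.8). Let weakly continuous probability densities $q$ solve $\partial_tq+\nabla\cdot(vq)=0$. Suppose $v$ is locally bounded and locally Lipschitz in $z$, uniformly in $t$, and $\iint|v|q<\infty$. Then the trajectory of $v$ from $q(0,\cdot)$-almost every point exists on the whole time interval, and the solution map carries $q(0,\cdot)$ to $q(t,\cdot)$.
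- *Superposition* (Bogachev et al., 2021). A weakly continuous probability solution $q$ of the FPK equation with locally bounded coefficients and $\iint(\|\Sigma\|+|b\cdot z|)\langle z\rangle^{-2}q<\infty$ is the family of marginals of a weak solution of (1).

*Step 1: existence.* By Lemma 6, the field $v$ in (2) and its $z$-derivatives are jointly continuous, and $vp\in C([0,T];\mathcal S)$. Let $D$ be the set of $\varepsilon$ for which the trajectory $\Psi(t,\varepsilon)$ of $v$ from $\Psi_0(\varepsilon)$ exists on $[0,T]$. Standard ODE theory shows that $D$ is open, $\Psi$ is $C^1$, and $\Psi(t,\cdot)$ is a diffeomorphism onto an open set. The transport result gives $\gamma(D)=1$ and $q=p$. Substituting $\partial_t\Psi=v(t,\Psi)$ into (3) gives $f=b$.

*Step 2: uniqueness.* Let $\tilde\Psi$ be another representing flow map starting from $\Psi_0$, with density $q$. By (3), its trajectories follow the continuous field $\tilde v=b-\nabla\cdot(\Sigma q)/(2q)$. For $\varphi\in C_c^\infty$, averaging along trajectories and integrating by parts gives

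$$\int\varphi\,q(t)-\int\varphi\,p_0=\int_0^t\!\!\int\nabla\varphi\cdot\tilde v\,q=\int_0^t\!\!\int\big(b\cdot\nabla\varphi+\tfrac12\Sigma:\nabla^2\varphi\big)q .$$

The coefficients are Lipschitz with linear growth, so superposition and uniqueness in law give $q=p$. Hence $\tilde v=v$, and $\tilde\Psi$ is a restriction of $\Psi$ by ODE uniqueness. ∎

### A.2 Proof of Theorem 1(ii)

We show that $-\log p$ grows quadratically in space and stays bounded along each trajectory. When $g$ is bounded, the FPK equation has the form

$$\partial_t\rho=\tfrac12\Sigma:\nabla^2\rho+\beta\cdot\nabla\rho+\kappa\rho, \tag{5}$$

with $\beta=\nabla\cdot\Sigma-b$ and $\kappa=\frac12\nabla\cdot\nabla\cdot\Sigma-\nabla\cdot b$. Here $\Sigma,\beta,\kappa$ are regular, and $\Sigma,\kappa$ are bounded. The function $u=-\log\rho$ solves

$$\partial_tu=\tfrac12\Sigma:\nabla^2u-H(t,z,\nabla u),\qquad H(t,z,\lambda)=\tfrac12\lambda^\top\Sigma\lambda-\beta\cdot\lambda+\kappa. \tag{6}$$

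**Lemma 7.** *Under the hypotheses of Theorem 1(ii), $u=-\log p$ satisfies*

$$c|z|^2-C\le u\le C\langle z\rangle^2,\qquad|\nabla u|\le C\langle z\rangle^2,\qquad\nabla^2u\preceq C\langle z\rangle^2I .$$

*Proof.* Fix $t$. For a progressive control $a$ with $\mathbb E\int_0^t|a|^2ds<\infty$, consider

$$dY_s=(\beta+ga_s)\,ds+g\,dW_s,\qquad Y_0=z,$$

with coefficients evaluated at $(t-s,Y_s)$. Norms $\|\cdot\|_k$ in this proof are those of $L^k(\mathbb P)$.

*Step 1: the control representation.* Since $p$ is bounded, $u\ge-C$. For $a=0$, the Feynman–Kac formula gives $p(t,z)=\mathbb E[p_0(Y_t)e^{\int\kappa}]$, so $u\le C\langle z\rangle^2$ by Jensen's inequality. For general $a$, Itô's formula and (6) give

$$d\,u(t-s,Y_s)=\big(\tfrac12|a+g^\top\nabla u|^2-\tfrac12|a|^2+\kappa\big)ds+g^\top\nabla u\cdot dW. \tag{7}$$

We have $\mathbb E\sup_s|Y_s|^2<\infty$. Localization and dominated convergence therefore yield

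$$u(t,z)\le\mathbb E\Big[u_0(Y_t)+\int_0^t\big(\tfrac12|a|^2-\kappa\big)ds\Big], \tag{8}$$

with equality if $a=-g^\top\nabla u$.

*Step 2: the optimal control.* Use the feedback $a=-g^\top\nabla u$ up to the time $\tau\le t$ at which $Y$ leaves a ball, and put $A_\tau=\int_0^\tau|a|^2ds$. By (7) and the bounds of Step 1,

$$\tfrac12A_\tau\le C\langle z\rangle^2+\Big|\int_0^\tau a\cdot dW\Big|.$$

Thus $\frac12\|A_\tau\|_2\le C\langle z\rangle^2+\|A_\tau\|_2^{1/2}$, and $\|A_\tau\|_2\le C\langle z\rangle^2$. Gronwall's inequality then gives $\|\sup_{s\le\tau}|Y_s|\|_2\le C\langle z\rangle$. Both bounds are independent of the ball. So the feedback process does not explode, attains equality in (8), and satisfies

$$\big\|1+|Y_t|+A_t\big\|_2\le C\langle z\rangle^2. \tag{9}$$

From now on $(Y,a)$ denotes this optimal pair. Applying Gronwall's inequality pathwise, backward from time $t$, gives

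$$|z|\le C\Big(1+|Y_t|+A_t^{1/2}+\sup_s\Big|\int_0^sg\,dW\Big|\Big).$$

Hence $|z|^2\le C(1+\mathbb E|Y_t|^2+\mathbb EA_t)$. Equality in (8) and the lower bound on $u_0$ now give $u\ge c|z|^2-C$.

*Step 3: changing the starting point.* For $|h|\le1$, let

$$dY^h=\big(\beta(Y^h)+g(Y)a\big)ds+g(Y^h)\,dW,\qquad Y^h_0=z+h.$$

Because the noise is balanced, this is the controlled equation with the admissible control

$$a^h=\sigma(Y^h)^{-1}\sigma(Y)a.$$

The control term cancels in the equation for $\Delta^h=Y^h-Y$. BDG and Gronwall thus give $\|\sup_s|\Delta^h|\|_4\le C|h|$, with $C$ independent of $z$.

For any $F$ with bounded Hessian, Taylor's formula gives

$$|F(Y^h)+F(Y^{-h})-2F(Y)|\le|\nabla F(Y)|\,|\Delta^h+\Delta^{-h}|+C\big(|\Delta^h|^2+|\Delta^{-h}|^2\big). \tag{10}$$

Apply this to $\beta$ and $g$ in the equation for $\Delta^h+\Delta^{-h}$, which starts at zero. BDG and Gronwall yield $\|R_h\|_2\le C|h|^2$, where

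$$R_h=\sup_s\big(|\Delta^h+\Delta^{-h}|+|\Delta^h|^2+|\Delta^{-h}|^2\big).$$

*Step 4: comparing costs.* We have $|a^h|^2=(\sigma(Y)a)^\top(\sigma\sigma^\top)^{-1}(Y^h)\,\sigma(Y)a$, and $(\sigma\sigma^\top)^{-1}$ has bounded first and second derivatives. Use (8) at $z\pm h$ and equality at $z$. Applying (10) to $u_0$, $\kappa$ and $(\sigma\sigma^\top)^{-1}$, and then using (9), we get

$$u(t,z+h)+u(t,z-h)-2u(t,z)\le C\,\mathbb E\big[R_h(1+|Y_t|+A_t)\big]\le C|h|^2\langle z\rangle^2.$$

The same comparison of first differences gives $u(t,z+h)-u(t,z)\le C|h|\langle z\rangle^2$. Letting $h\to0$ in each direction proves both derivative bounds. ∎

Now let $z_t$ be a trajectory of $v=b-\frac12\nabla\cdot\Sigma+\frac12\Sigma\nabla u$. By (2), Lemma 7 and $\Sigma\succeq0$,

$$\frac d{dt}u(t,z_t)=\nabla\cdot v=-\kappa+\tfrac12(\nabla\cdot\Sigma)\cdot\nabla u+\tfrac12\Sigma:\nabla^2u\le C\langle z_t\rangle^2\le C\big(u(t,z_t)+C\big).$$

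By Gronwall's inequality, $u(t,z_t)$ is bounded above. Hence $z_t$ is bounded and exists up to time $T$. ∎

### A.3 Proof of Theorem 1(iii)

We show that the score grows at most linearly. In the elliptic case, differentiating $\nabla u^\top\Sigma\nabla u$ would produce the unbounded factor $\beta\cdot\nabla\Sigma$. We work with the full Hamiltonian instead, for which this term cancels.

**Lemma 8.** *Let $\Sigma\succeq0$, $\beta$ and $\kappa$ be regular, with $\Sigma,\kappa$ bounded. Let $0<\rho\le1$ solve (5) on $[t_0,t_1]\subset[0,T]$. Suppose all its $z$-derivatives are jointly continuous, and $\nabla^2\rho$ has polynomial growth uniformly in $t$. Assume one of the following:*

*(A) $\Sigma$ is state-independent;*

*(E) $\Sigma\succeq cI$, the coefficients are $C^1$ in $t$, and $|\partial_t\Sigma|+|\partial_t\kappa|+|\partial_t\beta|/\langle z\rangle\le C$.*

*If $u=-\log\rho$ satisfies $|\nabla u|\le C\langle z\rangle$ at time $t_0$, then such a bound holds throughout $[t_0,t_1]$. In case (E), without any such initial bound,*

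$$(t-t_0)|\nabla u|^2\le C\big(u+\langle z\rangle^2\big), \tag{11}$$

*where $C$ depends only on the coefficients and $T$.*

*Proof.* Let $\mathcal A=\partial_t-\frac12\Sigma:\nabla^2+H_\lambda\cdot\nabla$, where $H_\lambda=\Sigma\nabla u-\beta$.

*Step 1: comparison.* We claim that $F\le0$ whenever $\mathcal AF\le0$, $F(t_0,\cdot)\le0$ and $F\le C(|\nabla u|^2+\langle z\rangle^2)$.

Put $K=1+\sup_{B_1(z)}|\nabla^2\rho|$. Positivity of $\rho$ and Taylor's formula with step $(\rho/K)^{1/2}\le1$ give $|\nabla\rho|^2\le3K\rho$. Hence $\rho F\le C\langle z\rangle^k$ for some $k$. Moreover,

$$\big(\partial_t-\tfrac12\Sigma:\nabla^2-\beta\cdot\nabla-\kappa\big)(\rho F)=\rho\,\mathcal AF\le0.$$

For large $C'$, the function $\epsilon e^{C't}\langle z\rangle^{k+1}$ is a strict supersolution of (5) and dominates $\rho F$ at infinity. The weak maximum principle and $\epsilon\to0$ prove the claim.

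*Step 2: a barrier.* By (6), $\mathcal Au=\frac12\nabla u^\top\Sigma\nabla u-\kappa$. Also

$$\mathcal A\langle z\rangle^2=-\operatorname{tr}\Sigma+2z\cdot(\Sigma\nabla u-\beta)\ge-\tfrac14\nabla u^\top\Sigma\nabla u-C\langle z\rangle^2.$$

Since $u\ge0$, the function $V=e^{C't}(u+\langle z\rangle^2)$ satisfies, for large $C'$,

$$\mathcal AV\ge\tfrac14\nabla u^\top\Sigma\nabla u+\langle z\rangle^2.$$

Differentiating (6) also gives

$$\mathcal A\,\partial_ku=\tfrac12\partial_k\Sigma:\nabla^2u-H_{z_k}. \tag{12}$$

*Step 3: case (A).* Equation (12) gives $\mathcal A|\nabla u|^2\le C(1+|\nabla u|^2)$. Step 1 applies to $e^{-Ct}(1+|\nabla u|^2)-\Lambda V$ for large $\Lambda$, so $|\nabla u|^2\le CV$.

*Step 4: case (E).* Put $Q=H(t,z,\nabla u)$ and $R^2=|\nabla u|^2+\langle z\rangle^2$. In the chain rule for $\mathcal AQ$, the term $H_\lambda\cdot H_z$ cancels against the one from (12). Summing over repeated indices,

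$$\mathcal AQ=H_t+\tfrac12H_{\lambda_k}\partial_k\Sigma:\nabla^2u-\tfrac12\Sigma:H_{zz}-\Sigma_{ij}H_{z_i\lambda_k}\partial_{jk}u-\tfrac12\operatorname{tr}\big[(\Sigma\nabla^2u)^2\big].$$

We have $|H|+|H_t|+|H_{zz}|\le CR^2$ and $|H_\lambda|+|H_{z\lambda}|\le CR$. Therefore

$$\mathcal AQ\le CR^2+CR|\nabla^2u|-c|\nabla^2u|^2\le CR^2.$$

Since $\mathcal AV\ge cR^2$, Step 1 applies to $(t-t_0)Q-\Lambda V$, with $\Lambda$ depending only on the coefficients and $T$. As $Q\ge c|\nabla u|^2-C\langle z\rangle^2$, this proves (11). Under the initial bound, Step 1 also applies to $Q-\Lambda V$ for large $\Lambda$, and gives $|\nabla u|^2\le CV$.

*Step 5: linear growth.* The bound $|\nabla u|^2\le CV$ implies that $(u+\langle z\rangle^2)^{1/2}$ is Lipschitz in $z$, uniformly in $t$. Its value at $z=0$ is bounded by continuity. Hence $V\le C\langle z\rangle^2$ and $|\nabla u|\le C\langle z\rangle$. ∎

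For additive noise or an elliptic SDE, apply Lemma 8 to $p/\sup p$. It gives $|v|\le C\langle z\rangle$. Every trajectory then extends in both time directions, so $\Psi$ is global.

For $d=1$, let $P(t,z)=\int_{-\infty}^zp(t,y)\,dy$. By Lemma 6, $\partial_tP=-vp$, so $P$ is constant along trajectories. Each level set $\{P=a\}$ with $0<a<1$ is bounded, so trajectories again extend in both directions. ∎

### A.4 Proof of Theorem 2

Let $d=2$. We use coordinates in which one component is a Brownian motion and the drift $U$ of the other may vary on very small scales far from the origin. A thin dipole in $U$ barely changes the density, but creates a large score at its center. We move this center so that it follows one trajectory to infinity.

*Step 1: the two systems.* The function $U(t,\xi)$ is chosen below. For (a), take $Z_0\sim\mathcal N(0,I)$, set $(\xi,\zeta)=(\operatorname{arsinh}z_1,z_2)$, and let

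$$dz_1=\tfrac12z_1\,dt+\sqrt{1+z_1^2}\,dW^1,\qquad dz_2=U(t,\xi)\,dt+\sqrt{1+z_2^2}\,dW^2.$$

For (b), take $Z_0\sim\mathcal N((0,1),I)$ and

$$dz_1=dW^1,\qquad dz_2=\big[\tfrac12\sin z_2\cos z_2+(1+\cos z_2)e^{-z_1}U(t,z_1)\big]dt-\sin z_2\,dW^1.$$

In (b) the lines $z_2=\pm\pi$ are invariant and cannot be crossed. We work in the strip between them, with coordinates $(\xi,\zeta)=(z_1,e^{z_1}\tan(z_2/2))\in\mathbb R^2$.

In both cases Itô's formula gives $d\xi=dW^1$ and $d\zeta=U\,dt+\sqrt\nu\,dW^2$. Here $\nu=1+\zeta^2$ in (a) and $\nu=0$ in (b). Let $p$ now denote the density in these coordinates. Put $p^{(j)}=\partial_\zeta^jp$ and $\mathcal H=\partial_t-\frac12\partial_\xi^2$. Then

$$\mathcal Hp^{(j)}=m_j-Up^{(j+1)},\qquad m_j=\tfrac12\partial_\zeta^{j+2}(\nu p). \tag{13}$$

The probability flow does not depend on the coordinates. Indeed, $v\cdot\nabla\varphi$ is the generator applied to $\varphi$, minus $\nabla\cdot(p\Sigma\nabla\varphi)/(2p)$. The latter operator is determined by the coordinate-invariant form $\frac12\int\nabla\varphi^\top\Sigma\nabla\varphi\;p$. Hence

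$$v_\xi=-\frac{\partial_\xi p}{2p},\qquad v_\zeta=U-\frac{\partial_\zeta(\nu p)}{2p}. \tag{14}$$

We take $U=0$ until $t_0=1-\delta$, where $\delta\le1/4$ is small. Constants below do not depend on $\delta$ or $U$.

*Step 2: weights.* In (a), let $\theta=1$ and let every $\psi_j(t,\xi)$ be the density of $\xi_t$. In (b), let $\theta=e^{\xi/(1+t)}$ and $\psi_j=\mathcal N(\xi\mid-j-1,1+t)$. For $t\in[\frac12,1]$,

$$\mathcal H\psi_j=0,\qquad\psi_j\asymp\theta^{-j}\psi_0,\qquad-2\le\partial_\xi^2\log\psi_j\le0. \tag{15}$$

This is explicit in (b). In (a), the initial density is proportional to $\cosh\xi\,e^{-\sinh^2\xi/2}$ and is log-concave. Convolution with $\mathcal N(0,t)$ preserves log-concavity and gives $\partial_\xi^2\log\psi_j\ge-1/t$. In both cases, (15) implies $|\partial_\xi\log\psi_j|\le C\langle\xi\rangle$.

We next find a point $\zeta_*$ and a compact set $\mathcal I\ni\zeta_*$ such that, for $\zeta\in\mathcal I$,

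$$|p^{(j)}|+|m_j|\le C_j\psi_j\quad(j\ge0),\qquad p^{(j)}(t_0,\cdot)\ge c\,\psi_j(t_0,\cdot)\quad(j=0,1). \tag{16}$$

In (a), condition on the path of $\xi$. The drift of $\zeta$ is then state-independent, so Lemma 6 bounds the derivatives of its conditional density independently of $U$. This gives the upper bounds on any compact $\mathcal I$. At time $t_0$ we have $p=\psi_0\,\varrho(t_0,\zeta)$, where $\varrho$ is the density of $\zeta$ for $U\equiv0$. Choose $\zeta_*$ with $\partial_\zeta\varrho(1,\zeta_*)>0$. By continuity, the lower bounds hold on a fixed neighborhood $\mathcal I$ of $\zeta_*$ for all small $\delta$.

In (b), take $\zeta_*=0$ and $\mathcal I=\{0\}$. Put $\varrho(y)=2\gamma(2\arctan y-1)/(1+y^2)$. For a Brownian motion $B$,

$$p(0,\xi,\zeta)=\gamma(\xi)e^{-\xi}\varrho(\zeta e^{-\xi}),\qquad p(t,\xi,\zeta)=\mathbb E\,p\Big(0,\xi+B_t,\zeta-\int_0^tU(t-s,\xi+B_s)\,ds\Big).$$

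Each derivative of $\varrho$ is bounded, $\varrho(0)>0$ and $\varrho'(0)>0$. Also $\gamma(\xi)e^{-(j+1)\xi}$ is a multiple of $\psi_j(0,\xi)$. Differentiating in $\zeta$ gives (16).

*Step 3: a weighted heat estimate.* Let $\Gamma_\tau$ be the density of $\mathcal N(0,\tau)$, and let $t_0\le t<1$. Suppose $r$ is bounded on $[\frac12,t]\times\mathbb R$ and

$$|r(\tfrac12,\cdot)|\le C\psi_j,\qquad|\mathcal Hr|\le(C+F)\psi_j,\qquad\sup_{s\le t}\|F(s,\cdot)\|_{L^{4/3}}\le M.$$

We claim that, at time $t$,

$$|\partial_\xi r|\le C(1+M)\langle\xi\rangle\psi_j,\qquad|r-\Gamma_{t-t_0}*r(t_0)|\le C(\delta+M)\psi_j. \tag{17}$$

For $\frac12\le s<t$ and $\tau=t-s$, consider the probability density

$$k(y)=\Gamma_\tau(\xi-y)\,\psi_j(s,y)/\psi_j(t,\xi).$$

By (15), $1/\tau\le-(\log k)''\le2/\tau$. Its mode $y_*$ therefore satisfies $|y_*-\xi|\le\tau|(\log k)'(\xi)|\le C\tau\langle\xi\rangle$, and $k(y)\le C\tau^{-1/2}e^{-(y-y_*)^2/(2\tau)}$.

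Differentiating $\Gamma_\tau$ replaces $k$, in absolute value, by $\tilde k=|\xi-y|k/\tau$. The Gaussian bound on $k$ gives

$$\|k\|_{L^4}\le C\tau^{-3/8},\qquad\|\tilde k\|_{L^1}\le C\langle\xi\rangle\tau^{-1/2},\qquad\|\tilde k\|_{L^4}\le C\langle\xi\rangle\tau^{-7/8}.$$

All these powers are integrable in $\tau$. Duhamel's formula from time $\frac12$, Hölder's inequality and $t-\frac12\ge\frac14$ give the first bound in (17). Duhamel's formula from time $t_0$ gives the second.

*Step 4: the vortex.* For $t_0\le t<1$, set

$$n(t)=(1-t)^{-2},\qquad w=n^{-10},\qquad\mu(t)=n(t)-n(t_0).$$

Let $x(t)$ be any locally Lipschitz curve with $x(t_0)=0$ and $|\dot x|\le2n^2$. Then $|x|\le n^2$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(y)=y$ on $[-1,1]$, and define

$$\phi(t,\xi)=-\mu\,\theta(t,x)\,w\,\chi\Big(\frac{\xi-x}{w}\Big),\qquad U=\tfrac12\partial_\xi^2\phi,$$

with $\phi=0$ before $t_0$. Both functions vanish outside the *window* $|\xi-x|\le2w$. In the window, $\theta(t,\xi)\asymp\theta(t,x)$ and $\langle\xi\rangle\le Cn^2$. Direct differentiation gives

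$$|\phi|\le Cnw\theta,\qquad|\partial_\xi\phi|\le Cn\theta,\qquad|U|\le Cnw^{-1}\theta,\qquad|\partial_t\phi|\le Cn^3\theta. \tag{18}$$

The coefficients are regular on each interval $[0,t']$ with $t'<1$, so $p$ is smooth in space and positive there.

Fix $\zeta\in\mathcal I$. Apply (17) to (13), with $F=Cnw^{-1}$ on the window and zero elsewhere. Since $nw^{-1/4}$ increases in time, we may take $M=Cnw^{-1/4}$. This gives

$$|\partial_\xi p^{(j)}|\le Cn^3w^{-1/4}\psi_j\quad\text{in the window}. \tag{19}$$

Now set $r_j=p^{(j)}-\phi\,p^{(j+1)}$ for $j=0,1$. Because $U=\frac12\partial_\xi^2\phi$, the term $Up^{(j+1)}$ cancels, and

$$\mathcal Hr_j=m_j-\phi\,m_{j+1}-\partial_t\phi\;p^{(j+1)}+\partial_\xi\phi\;\partial_\xi p^{(j+1)}+\phi\,Up^{(j+2)}.$$

By (15), (16), (18) and (19), the first two terms are bounded by $C\psi_j$. The others are supported in the window and bounded by $Cn^4w^{-1/4}\psi_j$. The corresponding $L^{4/3}$ norm is at most $Cn^4w^{1/2}=C/n\le C\delta$.

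Since $r_j(t_0)=p^{(j)}(t_0)$, the bounds (16) and (17) give

$$r_j\ge(c-C\delta)\psi_j,\qquad|\partial_\xi r_0|\le C\langle\xi\rangle\psi_0.$$

Also $|\phi\,p^{(j+1)}|\le C\delta\psi_j$. For small $\delta$, we conclude that $p\asymp\psi_0$ and $p^{(1)}\asymp\psi_0/\theta$.

On the *core* $|\xi-x|\le w$, we have $U=0$ and $\partial_\xi\phi=-\mu\,\theta(t,x)$. In the identity

$$\partial_\xi p=\partial_\xi r_0+\partial_\xi\phi\;p^{(1)}+\phi\,\partial_\xi p^{(1)},$$

the last term is bounded by $Cn^4w^{3/4}\psi_0\le C\psi_0$. By (14), on the core and for $\zeta\in\mathcal I$,

$$c\mu-C\langle\xi\rangle\le v_\xi\le Cn+C\langle\xi\rangle,\qquad|v_\zeta|\le C. \tag{20}$$

*Step 5: following a trajectory.* Write $[\cdot]_K$ for truncation to $[-K,K]$. With the initial history $(\xi,\zeta)=(0,\zeta_*)$ for $t\le t_0$, solve

$$x(t)=\xi\big(t-(1-t)^{26}\big),\qquad\dot\xi=[v_\xi]_{n^2},\qquad\dot\zeta=[v_\zeta]_{\delta^{-1/2}}.$$

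This definition is not circular. The field $v$ up to time $t$ depends only on $x$ up to time $t$, which depends only on earlier values of $\xi$. On each $[t_0,t']$ with $t'<1$, the delay is bounded below. The solution is thus built in finitely many steps, each solving a bounded, locally Lipschitz ODE.

The delayed time has derivative at most $2$, so $|\dot x|\le2n^2$ and Step 4 applies. Also $|\xi-x|\le n^2n^{-13}\le w$, so the curve stays in the core. In (a), $|\zeta-\zeta_*|\le\sqrt\delta$, so $\zeta\in\mathcal I$ for small $\delta$. In (b), $v_\zeta=U=0$ on the core, so $\zeta=0$.

Thus (20) holds along the curve. Gronwall's inequality gives $\langle\xi\rangle\le C/(1-t)$, and hence $|v_\xi|\le Cn$. Since $n\ge\delta^{-2}$, neither truncation is active when $\delta$ is small. Fix such a $\delta$. The curve is then a trajectory of $v$ on $[t_0,1)$, and

$$\dot\xi\ge c\big((1-t)^{-2}-\delta^{-2}\big)-C(1-t)^{-1}.$$

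It follows that $\xi(t)$ and $x(t)$ are at least $c/(1-t)$ for $t$ near $1$.

*Step 6: regularity at time one.* Consider the part of $b$ containing $U$, in the original coordinates. In (a), each $z$-derivative of positive order is bounded by a power of $n$ times $Ce^{-x(t)}$, because the derivatives of $\operatorname{arsinh}z_1$ are $O(\langle z_1\rangle^{-1})$. In (b), this part and each of its derivatives are bounded by a power of $n$ times $Ce^{-x}\theta(t,x)\le Ce^{-x/3}$.

These bounds tend to zero as $t\to1$, and the window leaves every compact set. With $U(1,\cdot)=0$, the coefficients are therefore regular on $[0,1]$. In (b) they are also bounded.

It remains to extend the trajectory of $v$ backward from $t_0$ to time zero. In (a), the two coordinates are independent on $[0,t_0]$, and Theorem 1(iii) applies to each. In (b), the line $\zeta=0$ is invariant, and on it $\dot\xi=(\xi+1)/(2+2t)$. We have found a trajectory that starts at time zero and escapes at time one, so $D\ne\mathbb R^2$.

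For $d>2$, append independent driftless coordinates, with noise $\sqrt{1+z_i^2}$ in (a) and $1$ in (b). ∎

### A.5 Proof of Theorem 3

We build the flow backward from $T$ and use (11) to control it near time zero.

*Step 1: the density.* For a bounded, uniformly elliptic, Lipschitz diffusion coefficient and a Lipschitz drift of linear growth, the transition density has two-sided Gaussian bounds centered on the flow of the drift (Menozzi et al., 2021, Theorem 1.2). In particular, $0<p(t,z)\le C_0t^{-d/2}$ for every initial law.

Approximate the law of $Z_0$ weakly by positive Schwartz densities. The corresponding solutions are classical by Lemma 6. For $t\ge\delta$, apply interior Schauder estimates on cylinders of radius $\min(\sqrt{\delta/2},\langle z\rangle^{-1})$, where the rescaled coefficients have uniform bounds. This bounds each $z$-derivative by a polynomial in $\langle z\rangle$, uniformly in the approximation. Passing to the limit, $p$ is a classical solution of (5) for $t>0$ with the same bounds.

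*Step 2: the flow.* Apply (11) on $[t/2,t]$ to $p/(C_0(t/2)^{-d/2})$. With $C_1=2^{d/2}C_0$, this gives

$$t\,|\nabla\log p|^2\le C\Big(\log\frac{C_1t^{-d/2}}{p}+\langle z\rangle^2\Big). \tag{21}$$

As in Step 5 of Lemma 8, $|v|\le C_\delta\langle z\rangle$ on $[\delta,T]$. The flow of $v$ between positive times therefore consists of diffeomorphisms of $\mathbb R^d$. It carries marginals to marginals by the transport result.

Any two smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism (Greene and Shiohama, 1979). Choose one carrying $\gamma$ to $p(T,\cdot)$ and follow $v$ backward to define $\Psi$. Any other map with the stated properties follows the same field $v$. It thus equals $\Psi$ composed with the $\gamma$-preserving diffeomorphism that relates their values at $T$.

*Step 3: the limit.* Second moments are bounded, so Gibbs' inequality gives $-\int p\log p\le-\int p\log\gamma\le C$. Integrating (21) against $p$ yields $\int|v|^2p\le C\log(2T/t)/t$. By Minkowski's inequality,

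$$\Big\|\int_0^t|\partial_s\Psi(s,\cdot)|\,ds\Big\|_{L^2(\gamma)}\le C\sqrt{t\log(2T/t)}.$$

This proves almost-sure convergence and the stated bound. The limit has the law of $Z_0$ because $Z_t\to Z_0$. ∎

### A.6 Proof of Proposition 4

We construct $L$ from the marginals and then solve for $\Omega$.

*Step 1: the triangular factor.* Let $P_k(t,z_k\mid z_{<k})$ be the conditional distribution functions of $p(t,\cdot)$, and let $\Phi$ be the standard normal distribution function. By Lemma 6, the formulas $\eta_k=\Phi^{-1}(P_k)$ define a smooth triangular bijection of $\mathbb R^d$. It has positive diagonal derivatives and is $C^1$ in time.

Its inverse $L(t,\cdot)$ carries $\gamma$ to $p(t,\cdot)$. It is the only triangular diffeomorphism that does so, by induction on $k$ and uniqueness of increasing rearrangements in one dimension. Hence $O=L^{-1}\circ\Psi$ preserves $\gamma$, and the factorization is unique.

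*Step 2: the gauge field.* Define $\omega=(\nabla L)^{-1}(v\circ L-\partial_tL)$ on all of $\mathbb R^d$. Then $\partial_tO=\omega(t,O)$, and (4) follows from (2). For $\varphi\in C_c^\infty$, compute $\frac d{dt}\int\varphi\,p$ once from (2) and once from $\int\varphi(L)\,d\gamma$. Subtracting gives

$$\int\nabla(\varphi\circ L)\cdot\omega\,d\gamma=0.$$

Since $\varphi\circ L$ ranges over all test functions, $F=\gamma\omega$ is divergence-free.

*Step 3: the generator.* For $d\ge2$, use Poincaré's formula

$$\gamma(\eta)\,\Omega_{ji}(\eta)=\int_0^1s^{d-2}\big[\eta_jF_i(s\eta)-\eta_iF_j(s\eta)\big]ds.$$

This field is skew-symmetric. Since $\nabla\cdot F=0$,

$$\sum_j\partial_j(\gamma\Omega_{ji})=\int_0^1\frac d{ds}\big[s^{d-1}F_i(s\eta)\big]ds=F_i(\eta).$$

Dividing by $\gamma$ gives $\omega=\nabla\cdot\Omega+\Omega\eta$. For $d=1$, the distribution function is constant along trajectories (Appendix A.3), so $\omega=0$ and we take $\Omega=0$. ∎

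## B Proofs for Section 4

### B.1 Proof of Corollary 5

We write the posterior density as a product of two solutions of equations already studied.

*Step 1: the posterior current.* Let $\pi$ be the unnormalized filtering density. It starts at $p_0$, follows the FPK equation, and is multiplied by $\ell_i$ at time $t_i$. By Lemma 6, it is positive and $C^1$ with values in $\mathcal S$ on each interval between observations, with one-sided values at the endpoints. Let

$$h(t,z)=\mathbb E\Big[\prod_{t_i>t}\ell_i(Z_{t_i})\,\Big|\,Z_t=z\Big].$$

This function is positive and bounded. Each of its $z$-derivatives is bounded, by the moment bounds in the proof of Lemma 6. Between observations it solves the backward Kolmogorov equation.

By Doob's $h$-transform, the posterior has drift $b+\Sigma\nabla\log h$ and marginals $q=\pi h/\mathcal Z$, where $\mathcal Z$ is the marginal likelihood. The factor $\ell_i$ moves from $h$ to $\pi$ at $t_i$, so $q$ is continuous in time. The posterior's probability flow has velocity

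$$v=b-\tfrac12\nabla\cdot\Sigma+\tfrac12\Sigma\big(\nabla\log h-\nabla\log\pi\big). \tag{22}$$

On each interval, $q$ is $C^1$ and $qv$ is continuous with values in $\mathcal S$.

*Step 2: the flow map.* These properties are all that Step 1 of Appendix A.1 and Appendix A.6 require. Start from the triangular map of $q(0,\cdot)$ and concatenate the flows of (22). A composition of diffeomorphisms between open sets of full measure is again of this kind. This gives $\Psi$ and its factorization. The drift (3) equals the posterior drift, which is locally Lipschitz, so the two path laws agree.

*Step 3: global invertibility.* Suppose the noise is additive or the prior is elliptic. After division by their suprema, Lemma 8 applies to $\pi$ forward in time, and to $h$ in reversed time with $\beta=b$ and $\kappa=0$. Multiplication by $\ell_i$ preserves linear growth of the logarithmic gradient. Induction over the intervals gives

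$$|\nabla\log\pi|+|\nabla\log h|\le C\langle z\rangle.$$

By (22), $v$ has linear growth, so $\Psi$ is global. ∎
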